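# Accelerated Lagrangian-PPA Based Contraction Methods for Linearly Constrained Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Contraction methods for $\min\{\theta(x)\mid Ax=b\ (\text{or } Ax\ge b),\ x\in\mathcal X\}$ never increase the distance to any primal-dual solution, but their $O(1/t)$ rate is an ergodic one. We show that this monotonicity is compatible with acceleration. Assume that a saddle point exists and that the rows of $A$ are orthogonal and of equal length, a form into which independent equality constraints can always be put. By changing the correction step of the Lagrangian-PPA method of You, Fu and He, we obtain a contraction method with one proximal evaluation per iteration whose last predictor has KKT residual $O(1/t)$. Under an error bound with unknown constant $\kappa$, it needs $O(\kappa\log(1/\epsilon))$ iterations. For arbitrary $A$, the same rates hold using only matrix-vector products, with monotonicity in a space enlarged by one auxiliary vector. A new direction is necessary: every deterministic contraction method that only combines present and past original correction directions has worst-case residual $\Omega(1/\sqrt t)$.

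**Key words:** *convex optimization, contraction methods, Fejér monotonicity, acceleration, non-ergodic convergence rate*

**Mathematics Subject Classification:** *90C25, 90C30, 47H09*

## 1 Introduction

This paper concerns the convex program

$$\min\{\theta(x)\mid Ax=b\ (\text{or } Ax\ge b),\ x\in\mathcal X\},\tag{1.1}$$

where $A\in\Re^{m\times n}$, $b\in\Re^m$, the set $\mathcal X\subset\Re^n$ is closed and convex, and $\theta:\Re^n\to\Re$ is convex. The objective is accessed through the proximal subproblem

$$\min\{\theta(x)+\tfrac r2\|x-a\|^2\mid x\in\mathcal X\}.\tag{1.2}$$

In matrix problems, (1.2) is typically a spectral decomposition and dominates the cost of an iteration.

Let $\Lambda=\Re^m$ for equalities and $\Lambda=\Re^m_+$ for inequalities. Put

$$L(x,\lambda)=\theta(x)-\lambda^T(Ax-b),\quad u=\begin{pmatrix}x\\ \lambda\end{pmatrix},\quad F(u)=\begin{pmatrix}-A^T\lambda\\ Ax-b\end{pmatrix},\quad \Omega=\mathcal X\times\Lambda .$$

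The saddle points of $L$ on $\Omega$ are the solutions of the mixed variational inequality

$$u^*\in\Omega,\quad \theta(x)-\theta(x^*)+(u-u^*)^TF(u^*)\ge0,\quad\forall u\in\Omega.\tag{1.3}$$

Their set $\Omega^*$ is assumed to be nonempty throughout. For $r,s>0$, let $H=\operatorname{diag}(rI_n,sI_m)$. The *KKT residual* $\operatorname{Res}(\hat u)$ of $\hat u\in\Omega$ is the infimum of $\|w\|_{H^{-1}}$ over all $w$ such that

$$\theta(x)-\theta(\hat x)+(u-\hat u)^T\big(F(\hat u)-w\big)\ge0,\quad\forall u\in\Omega.\tag{1.4}$$

It controls the gap used in [19], because $\theta(\hat x)-\theta(x)+(\hat u-u)^TF(u)\le\operatorname{Res}(\hat u)\|u-\hat u\|_H$ on $\Omega$.

We call an algorithm a *contraction method* if each iteration solves (1.2) once, at the point $a=x^k+\frac1rA^T\lambda^k$ given by the current iterate, and if the iterates are Fejér monotone:

$$\|u^{k+1}-u^*\|_H\le\|u^k-u^*\|_H,\quad\forall u^*\in\Omega^*.\tag{1.5}$$

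The first requirement prevents one from freezing $u^k$ while another algorithm runs in an inner loop. We ask whether a contraction method can attain the rate $O(1/t)$ without averaging. Write $R=\operatorname{dist}_H(u^0,\Omega^*)$. Our answer has three parts.

- If $AA^T=rsI$, there is a contraction method whose $t$-th predictor has residual $O(R/t)$, with an absolute constant. Under an error bound with constant $\kappa$, the same method reaches distance $\epsilon R$ from $\Omega^*$ in $O(\kappa\log(1/\epsilon))$ iterations.
- For equality constraints of full row rank, one factorization of $AA^T$ removes the assumption $AA^T=rsI$. For any $A$ and either type of constraint, both rates hold without a factorization when $rs\ge\|A^TA\|$. In that version the monotone quantity includes an auxiliary vector.
- Even if $AA^T=rsI$, no deterministic choice of step sizes along the present and past correction directions of [19] gives a contraction method with a worst-case rate better than $t^{-1/2}$.

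Section 2 discusses earlier work and explains the idea. Sections 3 and 4 present the predictor and the correction, and Section 5 proves the rates. General matrices are treated in Section 6 and the lower bound in Section 7. Section 8 specializes the method to two applications.

## 2 Preliminaries of Contraction Methods and the Motivation

The Lagrangian-PPA method of You, Fu and He [19] computes the predictor

$$\tilde x^k=\operatorname{Argmin}\big\{\theta(x)+\tfrac r2\|x-[x^k+\tfrac1rA^T\lambda^k]\|^2\mid x\in\mathcal X\big\},\tag{2.1a}$$

$$\tilde\lambda^k=P_\Lambda\big[\lambda^k-\tfrac1s(A\tilde x^k-b)\big],\tag{2.1b}$$

and then makes the correction

$$u^{k+1}=u^k-\alpha_kM(u^k-\tilde u^k),\qquad M=\begin{pmatrix}I_n&\frac1rA^T\\0&I_m\end{pmatrix}.\tag{2.2}$$

The step size $\alpha_k$ is a multiple of the one that maximizes a lower bound on the decrease of $\|u^k-u^*\|_H^2$. For $rs\ge\frac12\|A^TA\|$, they prove (1.5) and an $O(1/t)$ gap for a weighted average of the predictors. Their contraction inequality gives residual $O(t^{-1/2})$ for the best predictor, and $O(\kappa^2\log(1/\epsilon))$ iterations under an error bound. The customized PPA [4, 9] has guarantees of the same kind. For ADMM and extragradient-type methods, the order $t^{-1/2}$ of the last iterate is sharp [5, 6, 7].

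Faster methods are known. Halpern's iteration [8] has residual $O(1/t)$ [12, 13], and so does the fast Krasnosel'skiĭ–Mann method [3]; see [14, 18] for primal-dual versions. Restarts give the order $\kappa\log(1/\epsilon)$ [2, 15]. These results do not provide (1.5). For example, Halpern's iteration for the map $y\mapsto-y$ produces $y^0,\ 0,\ y^0/3,\dots$, so it reaches the solution and leaves it again. The rates proved below are therefore not new as rates. What is new, to our knowledge, is that a contraction method attains them.

For equality constraints and $AA^T=rsI$, we keep the predictor (2.1) and change one block of $M$:

$$u^{k+1}=u^k-\begin{pmatrix}I_n-\frac{1-2\delta_k}{rs}A^TA&\frac1rA^T\\0&I_m\end{pmatrix}(u^k-\tilde u^k),\qquad 0<\delta_k\le\tfrac12.\tag{2.3}$$

The value $\delta_k=\frac12$ gives (2.2) with $\alpha_k=1$, which restores $Ax^{k+1}=b$ at once. For small $\delta_k$, the infeasibility of $x^k$ is retained and removed slowly. Inside (2.1a) it acts as a displacement of the multiplier, and so it serves as a memory. Its effect on the distance to $\Omega^*$ is known exactly, because $Ax^*=b$.

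In suitable coordinates, this memory is a moving anchor. Moving anchors appear in [1, 20], where they are additional sequences. Here the anchor is part of $(x^k,\lambda^k)$ and acts only on the constrained components. The remaining components are controlled through the values of the Lagrangian.

## 3 Predictor via Lagrangian-PPA

In Sections 3–5 we assume that

$$AA^T=rsI_m.\tag{3.1}$$

Given $u^k$, compute $\tilde x^k$ by (2.1a), put $e^k=A(x^k-\tilde x^k)$, and form two multipliers:

$$\hat\lambda^k=P_\Lambda\big[\lambda^k-\tfrac1s(A\tilde x^k-b-e^k)\big],\qquad \check\lambda^k=P_\Lambda\big[\lambda^k-\tfrac1s(A\tilde x^k-b+e^k)\big].\tag{3.2}$$

The predictor that we report is $\hat u^k=(\tilde x^k,\hat\lambda^k)\in\Omega$. The multiplier $\hat\lambda^k$ is that of [4], and $\check\lambda^k$ is that of the dual-primal order in [19].

Replacing $x,\lambda,A,b$ by $\sqrt r\,x,\ \sqrt s\,\lambda,\ A/\sqrt{rs},\ b/\sqrt s$ reduces everything to $r=s=1$. **The lemmas and proofs of Sections 3–5 use this normalization**, so $AA^T=I$ and $H=I$. We omit the index $k$ when no confusion can arise.

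Introduce the coordinates

$$\xi=(I-A^TA)x,\quad p=Ax+\lambda,\quad q=Ax-\lambda,\qquad \|u\|^2=\|\xi\|^2+\tfrac12\|p\|^2+\tfrac12\|q\|^2,\tag{3.3}$$

together with

$$\tilde\xi=(I-A^TA)\tilde x,\qquad \hat q=q-2e=2A\tilde x-p,\qquad J(q)=q+2P_\Lambda(b-q).$$

Then $\hat\lambda=P_\Lambda(b-\hat q)$ and $\check\lambda=P_\Lambda(b-q)$. The map $J$ is nonexpansive, since it equals $2b-q$ for equalities and, componentwise, $b+|q-b|$ for inequalities. Finally, define

$$h=\lambda-\hat\lambda+e=\tfrac12\big(p-J(\hat q)\big),\qquad g=x-\tilde x+A^T(\lambda-\hat\lambda)=\xi-\tilde\xi+A^Th.\tag{3.4}$$

Note that $\|g\|^2=\|\xi-\tilde\xi\|^2+\|h\|^2$.

**Lemma 3.1.** *For all $(x',\lambda')\in\Omega$,*

$$L(\tilde x,\hat\lambda)-L(x',\hat\lambda)\le(\tilde x-x')^Tg,\tag{3.5a}$$

$$L(\tilde x,\lambda')-L(\tilde x,\hat\lambda)\le(\hat\lambda-\lambda')^Th.\tag{3.5b}$$

*Consequently, $\operatorname{Res}(\hat u)^2\le\|g\|^2+\|h\|^2$.*

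*Proof.* The optimality condition of (2.1a) reads $\theta(x')-\theta(\tilde x)\ge(x'-\tilde x)^T(A^T\hat\lambda+g)$, which is (3.5a). The projection inequality for $\hat\lambda$ reads $(\lambda'-\hat\lambda)^T(A\tilde x-b-h)\ge0$, which is (3.5b). Their sum is (1.4) with $w=(g,h)$. □

**Lemma 3.2.** *Let $\Delta$ denote the difference of a quantity at two arbitrary points $u,u'$. Then*

$$\|\Delta\tilde\xi\|^2+\tfrac12\|\Delta\hat q\|^2\le\|\Delta\xi\|^2+\tfrac12\|\Delta p\|^2-\|\Delta(\xi-\tilde\xi)\|^2,\tag{3.6}$$

$$\|\Delta\tilde x\|\le\sqrt2\|\Delta u\|,\qquad\|\Delta\hat\lambda\|\le\|\Delta\hat q\|\le\sqrt2\|\Delta u\|.\tag{3.7}$$

*Proof.* The point $\tilde x$ is the proximal image of $a=x+A^T\lambda=\xi+A^Tp$. Hence both $\tilde x$ and $2\tilde x-a=(2\tilde\xi-\xi)+A^T\hat q$ are nonexpansive functions of $a$. In particular,

$$\|\Delta(2\tilde\xi-\xi)\|^2+\|\Delta\hat q\|^2\le\|\Delta\xi\|^2+\|\Delta p\|^2.$$

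The first term equals $2\|\Delta\tilde\xi\|^2+2\|\Delta(\xi-\tilde\xi)\|^2-\|\Delta\xi\|^2$, and (3.6) follows. For (3.7), use $\|\Delta a\|\le\sqrt2\|\Delta u\|$ and the nonexpansiveness of $P_\Lambda$. □

## 4 Accelerated Contraction Method

For $\delta_k\in[0,\frac12]$, the correction is

$$\begin{aligned}\mu^k&=(1-\delta_k)\hat\lambda^k+\delta_k\check\lambda^k-\lambda^k,\\ x^{k+1}&=\tilde x^k+\tfrac1rA^T\mu^k,\\ \lambda^{k+1}&=\lambda^k+\mu^k-\tfrac{1-2\delta_k}{s}\,e^k.\end{aligned}\tag{4.1}$$

If $\Lambda=\Re^m$, then $\mu^k=\tilde\lambda^k-\lambda^k+\frac{1-2\delta_k}se^k$, and (4.1) is (2.3).

Write (4.1) as $u^{k+1}=T_{\delta_k}(u^k)$. By substitution, $u^+=T_\delta(u)$ has the coordinates

$$\xi^+=\tilde\xi,\qquad p^+=(1-\delta)J(\hat q)+\delta J(q),\qquad q^+=(1-\delta)q+\delta\hat q.\tag{4.2}$$

**Lemma 4.1.** *For $\delta\in[0,\frac12]$ and any two points,*

$$\|\Delta u^+\|^2\le\|\Delta u\|^2-\|\Delta(\xi-\tilde\xi)\|^2-\delta\|\Delta e\|^2.\tag{4.3}$$

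*Proof.* Since $J$ is nonexpansive and $\hat q-q=-2e$, we have

$$\|\Delta p^+\|^2\le(1-\delta)\|\Delta\hat q\|^2+\delta\|\Delta q\|^2,$$

$$\|\Delta q^+\|^2=(1-\delta)\|\Delta q\|^2+\delta\|\Delta\hat q\|^2-4\delta(1-\delta)\|\Delta e\|^2.$$

Therefore

$$\|\Delta u^+\|^2\le\|\Delta\tilde\xi\|^2+\tfrac12\|\Delta\hat q\|^2+\tfrac12\|\Delta q\|^2-2\delta(1-\delta)\|\Delta e\|^2.$$

Now apply (3.6) and $2(1-\delta)\ge1$. □

**Theorem 4.2.** *Assume (3.1). For any choice of $\delta_k\in[0,\frac12]$, the sequence generated by (2.1a), (3.2) and (4.1) satisfies*

$$\|u^{k+1}-u^*\|_H^2\le\|u^k-u^*\|_H^2-\delta_kr\|x^k-\tilde x^k\|^2,\quad\forall u^*\in\Omega^*.\tag{4.4}$$

*Proof.* At $u^*$ we have $\tilde x=x^*$ and $\hat\lambda=\check\lambda=\lambda^*$, so $T_\delta(u^*)=u^*$. Apply (4.3) to $u^k$ and $u^*$, and use $\|x-\tilde x\|^2=\|\xi-\tilde\xi\|^2+\|e\|^2$. □

The next lemma shows that the length of a step controls the residual, however small $\delta$ is.

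**Lemma 4.3.** *Let $\delta\in(0,\frac12]$, $u^+=T_\delta(u)$ and $d=\|u-u^+\|$. Then*

$$2\|h\|\le\|p^+-p\|+\|q^+-q\|,\qquad\|g\|\le d,\qquad\operatorname{Res}(\hat u)\le\sqrt2\,d,\tag{4.5}$$

$$\|u-T_{\delta/2}(u)\|\le\tfrac54d,\tag{4.6}$$

$$\|u-\hat u\|\le d+\sqrt2\|e\|\le(1+1/\delta)d.\tag{4.7}$$

*Proof.* By (3.4) and (4.2), $p-p^+=2h+\delta\big(J(\hat q)-J(q)\big)$. The last term has norm at most $\delta\|\hat q-q\|=\|q^+-q\|$. This proves the first inequality of (4.5). It gives $\|h\|^2\le\frac12\|p^+-p\|^2+\frac12\|q^+-q\|^2$, and hence $\|g\|\le d$. Lemma 3.1 then gives the third inequality.

Next, $\|u-T_0(u)\|^2=\|\xi-\tilde\xi\|^2+2\|h\|^2\le2d^2$. Since $T_{\delta/2}=\frac12(T_0+T_\delta)$ and $\frac{1+\sqrt2}2<\frac54$, we get (4.6).

Finally, $u-\hat u=(\xi-\tilde\xi,\,h)+(A^Te,\,-e)$ and $2\delta\|e\|=\|q^+-q\|\le\sqrt2\,d$. This gives (4.7). □

It remains to choose $\delta_k$. We use a halving test of the kind familiar from restart schemes [2, 15]. Here it changes only the parameter, and the iterate is never reset.

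**Stage rule.** *Divide the iterations into consecutive stages. A stage has $N$ iterations, all with $\delta_k=500/N$. The first stage has $N=1000$. Put $d_k=\|u^k-u^{k+1}\|_H$. A stage is successful if its last $d_k$ is at most half of its first. After a successful stage keep $N$; otherwise double it.*

We refer to (2.1a), (3.2) and (4.1) with this rule as the *accelerated contraction method*. The constants are chosen to keep the proofs short and have not been optimized.

## 5 Convergence Rate in a Non-Ergodic Sense

Inequality (4.3) gives control of the constrained components. The following lemma transfers that control to $\xi$. In this section, $\Delta y^k=y^{k+1}-y^k$ for any sequence $\{y^k\}$.

**Lemma 5.1.** *Let $L_k=L(\tilde x^k,\hat\lambda^k)$ and $u^*\in\Omega^*$. Then*

$$\|\Delta\xi^{k+1}\|^2\le L_k-L_{k+1}+\|A\Delta\tilde x^k\|\,\|h^{k+1}\|+\|\Delta\hat\lambda^k\|\,\|h^k\|,\tag{5.1}$$

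$$|L_k-L(x^*,\lambda^*)|\le\sqrt2\,\|u^k-u^*\|\,\|g^k\|.\tag{5.2}$$

*Proof.* Add (3.5a) at index $k+1$ with $x'=\tilde x^k$ to (3.5b) at index $k$ with $\lambda'=\hat\lambda^{k+1}$. This gives

$$L_{k+1}-L_k\le(\Delta\tilde x^k)^Tg^{k+1}-(\Delta\hat\lambda^k)^Th^k.$$

Because $\tilde\xi^k=\xi^{k+1}$, formula (3.4) yields

$$(\Delta\tilde x^k)^Tg^{k+1}=-\|\Delta\xi^{k+1}\|^2+(A\Delta\tilde x^k)^Th^{k+1},$$

and (5.1) follows. Moreover, $L(x^*,\hat\lambda^k)\le L(x^*,\lambda^*)\le L(\tilde x^k,\lambda^*)$. With (3.5), this gives

$$(\lambda^*-\hat\lambda^k)^Th^k\le L_k-L(x^*,\lambda^*)\le(\tilde x^k-x^*)^Tg^k.$$

Now (5.2) follows from (3.7) and $\|h^k\|\le\|g^k\|$. □

**Lemma 5.2.** *Let $\delta\in(0,\frac12]$ be fixed, let $u^{k+1}=T_\delta(u^k)$ for all $k\ge0$, and put $R=\operatorname{dist}(u^0,\Omega^*)$. Then $d_k$ is nonincreasing and*

$$\sum_{k\ge2}d_k^2\le\frac{13}\delta(d_0+\delta R)^2.\tag{5.3}$$

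*Proof.* Let $u^*$ be the solution nearest to $u^0$. Apply (4.3) to the pair $(u^k,u^*)$ and to the pair $(u^{k+1},u^k)$. We find that $d_k$ is nonincreasing, that $\|u^k-u^*\|\le R$, and that

$$\delta\sum_{k\ge0}\|e^k\|^2\le R^2,\qquad\delta\sum_{k\ge0}\|\Delta e^k\|^2\le d_0^2.$$

Put $Z=2(d_0+\delta R)/\sqrt\delta$. Since $\Delta q^k=-2\delta e^k$ and $\Delta\hat q^k=\Delta q^k-2\Delta e^k$, the sequences $\{\Delta q^k\}_{k\ge0}$ and $\{\Delta\hat q^k\}_{k\ge0}$ have $\ell^2$-norm at most $Z$.

For $k\ge1$, relations (4.2), (4.5) and (3.7) and the identity $2A\tilde x=p+\hat q$ give

$$\|\Delta p^k\|\le(1-\delta)\|\Delta\hat q^{k-1}\|+\delta\|\Delta q^{k-1}\|,\qquad\|h^k\|\le\tfrac12\big(\|\Delta p^k\|+\|\Delta q^k\|\big),$$

$$\|A\Delta\tilde x^k\|\le\tfrac12\big(\|\Delta p^k\|+\|\Delta\hat q^k\|\big),\qquad\|\Delta\hat\lambda^k\|\le\|\Delta\hat q^k\|.$$

So each of these four sequences, taken over $k\ge1$, also has $\ell^2$-norm at most $Z$.

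Sum (5.1) over $k\ge1$. By the Cauchy–Schwarz inequality, (5.2) and $\|g^k\|\le d_0$,

$$\sum_{k\ge2}\|\Delta\xi^k\|^2\le2\sqrt2Rd_0+2Z^2.$$

Thus (3.3) gives $\sum_{k\ge2}d_k^2\le2\sqrt2Rd_0+3Z^2$. Since $4Rd_0\le(d_0+\delta R)^2/\delta$, this proves (5.3). □

**Theorem 5.3.** *Assume (3.1), and let $R=\operatorname{dist}_H(u^0,\Omega^*)$. The accelerated contraction method satisfies (1.5) and*

$$\operatorname{Res}(\hat u^t)\le\frac{5000\,R}{t+1},\quad\forall t\ge0.\tag{5.4}$$

*Moreover, $\{u^k\}$ and $\{\hat u^k\}$ converge to the same point of $\Omega^*$.*

*Proof.* Property (1.5) is Theorem 4.2. Consider a stage of length $N$ and parameter $\delta$ that begins at index $j$. Put $R_j=\operatorname{dist}(u^j,\Omega^*)\le R$. Since $(N-2)\delta\ge499>13\cdot36$, Lemma 5.2 gives

$$d_{j+N-1}\le\tfrac16(d_j+\delta R_j).$$

Hence an unsuccessful stage satisfies

$$2d_j<\delta R_j.\tag{5.5}$$

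We claim that every stage satisfies

$$d_j\le C_0\frac RN\,2^{-j/N},\qquad C_0=3125.\tag{5.6}$$

This holds for the first stage, because $d_0\le2R$ by (1.5). After a successful stage, $N$ is unchanged and $d_{j+N}\le d_j/2$, so (5.6) persists.

After an unsuccessful stage, (4.6) gives $d_{j+N}\le\frac54d_j$, while (5.5) gives $d_j\le250R/N$. Multiplying the latter bound by (5.6), we obtain

$$d_{j+N}^2\le\frac{25}{16}\cdot250\,C_0\frac{R^2}{N^2}\,2^{-j/N}=\Big(C_0\frac R{2N}\,2^{-(j+N)/(2N)}\Big)^2.$$

This is (5.6) for the next stage, whose length is $2N$. The claim follows.

If $t$ lies in the stage under consideration, then $d_t\le d_j$ and $t+1\le j+N$. Therefore

$$d_t\le2C_0\frac RN\,2^{-(t+1)/N}.\tag{5.7}$$

Since $y2^{-y}\le0.54$ for $y\ge0$, inequality (5.4) follows from (5.7) and (4.5).

Each stage contributes $500$ to $\sum_k\delta_k$, so this series diverges. By (4.4), $e^k\to0$ along a subsequence. Passing to a further subsequence, we may assume that $u^k\to u^\infty$. Since $d_k\to0$, relation (4.7) gives $\hat u^k\to u^\infty$ along it. Taking limits in (3.5) shows that $u^\infty\in\Omega^*$. By (1.5) the whole sequence $\{u^k\}$ converges to $u^\infty$, and by (3.7) so does $\{\hat u^k\}$. □

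**Theorem 5.4.** *In the setting of Theorem 5.3, let $u^*$ be the solution nearest to $u^0$ in the $H$-norm. Suppose that, for some $\kappa\ge1$,*

$$\operatorname{dist}_H(u,\Omega^*)\le\kappa\operatorname{Res}(u)\quad\text{for all }u\in\Omega\text{ with }\|u-u^*\|_H\le2R.\tag{5.8}$$

*Then*

$$\operatorname{dist}_H(u^t,\Omega^*)\le20R\cdot2^{-t/(3000\kappa)},\quad\forall t\ge0.\tag{5.9}$$

*Proof.* By (3.7), $\|\hat u^k-u^*\|\le2R$. Thus (5.8), (4.5) and (4.7) give

$$\operatorname{dist}(u^k,\Omega^*)\le(3\kappa+1/\delta_k)\,d_k.\tag{5.10}$$

Together with (5.5), this shows that an unsuccessful stage has $3\kappa\delta>1$, that is, $N<1500\kappa$. Hence every stage has $N\le\bar N:=3000\kappa$, and $1/\delta_k\le6\kappa$.

The right side of (5.7) increases with $N$ as long as $N\le(t+1)\ln2$. So if $(t+1)\ln2\ge\bar N$, then (5.7) and (5.10) give

$$\operatorname{dist}(u^t,\Omega^*)\le18\kappa C_0\frac R{\bar N}\,2^{-t/\bar N}\le20R\cdot2^{-t/\bar N}.$$

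For smaller $t$, the right side of (5.9) is at least $R$, and (1.5) suffices. □

The method does not use $\kappa$. Condition (5.8) holds for some $\kappa$ whenever (1.1) is a linear or convex quadratic program [17].

**Remark 5.5.** The definition of $\hat\lambda$ shows that $A\tilde x-b-h$ is zero for equalities, and is nonnegative and orthogonal to $\hat\lambda$ for inequalities. So the constraint violation of $\tilde x^t$ is at most $\|h^t\|$, and $\theta(\tilde x^t)=L_t+(\hat\lambda^t)^Th^t$. By (5.2), the violation and $|\theta(\tilde x^t)-\theta(x^*)|$ are both $O(1/t)$.

**Remark 5.6.** The order $1/t$ is optimal among linear-span methods, whether or not they are contractions. This is seen from a standard chain construction (compare [21]). Take $n=2t+2$, $\theta=0$, the constraints $(x_{2j-1}-x_{2j})/\sqrt2=0$ for $1\le j\le t+1$, and

$$\mathcal X=\{x\mid x_1=1,\ x_{2j}=x_{2j+1}\text{ for }1\le j\le t\}.$$

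Start from $u^0=0$, so that $R=\sqrt{2t+2}$. Suppose that (1.2) is always solved at a point of the smallest $A^TA$-invariant subspace containing its earlier solutions, as it is in our method. By induction, $\tilde x^k$ is supported on the first $2k+1$ coordinates. Hence $\sum_j(\tilde x^t_{2j-1}-\tilde x^t_{2j})=1$, and $\|A\tilde x^t\|\ge R/(2t+2)$.

## 6 General Constraint Matrices

For equality constraints, it is enough to measure the multiplier in the metric of $AA^T$, as in the balanced augmented Lagrangian method [10].

**Theorem 6.1.** *Let the constraints be equalities, let $A$ have full row rank, and put $S=\frac1rAA^T$. Replace $\frac1s$ by $S^{-1}$ in (3.2) and (4.1), and take $H=\operatorname{diag}(rI_n,S)$. Then the conclusions of Theorems 4.2, 5.3 and 5.4 hold without (3.1).*

*Proof.* Apply those theorems, with $s=1$, to the constraints $S^{-1/2}Ax=S^{-1/2}b$. These satisfy (3.1), and their multiplier is $S^{1/2}\lambda$. □

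A factorization can be avoided by the dilation that O'Connor and Vandenberghe [16] used to relate primal-dual methods to Douglas–Rachford splitting. Let

$$rs\ge\|A^TA\|,\qquad D=sI_m-\tfrac1rAA^T\succeq0,\qquad\mu^{-1}=0.$$

Keep (2.1a), (3.2), (4.1) and the stage rule, but redefine

$$e^k=A(x^k-\tilde x^k)+D\mu^{k-1},\qquad d_k^2=\|u^k-u^{k+1}\|_H^2+\|\mu^{k-1}-\mu^k\|_D^2.\tag{6.1}$$

An iteration now needs one subproblem (1.2), two projections onto $\Lambda$, and a fixed number of products with $A$ and $A^T$.

**Theorem 6.2.** *For any $A$ with $\|A^TA\|\le rs$ and either type of constraint, the method with (6.1) satisfies*

$$\|u^{k+1}-u^*\|_H^2+\|\mu^k\|_D^2\le\|u^k-u^*\|_H^2+\|\mu^{k-1}\|_D^2,\quad\forall u^*\in\Omega^*.\tag{6.2}$$

*Its iterates converge to a point of $\Omega^*$, and (5.4) holds. Under (5.8), so does (5.9).*

*Proof.* Let $B=(rD)^{1/2}$. Consider the problem in $(x,y)\in\mathcal X\times\{0\}$ with objective $\theta(x)$ and constraints $Ax+By=b$ (or $\ge b$). The matrix $(A\ \ B)$ satisfies (3.1). The new feasible set $\mathcal X\times\{0\}\times\Lambda$ is a copy of $\Omega$, with the same saddle points and the same residual function.

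Run the method of Section 4 on this problem from $y^0=0$. Then $\tilde y^k=0$ and $y^k=\frac1rB\mu^{k-1}$. Hence $By^k=D\mu^{k-1}$ and $r\|y^k\|^2=\|\mu^{k-1}\|_D^2$, and the iteration is exactly the one defined by (6.1). Apply Theorems 4.2, 5.3 and 5.4. □

For $D\ne0$, inequality (6.2) is weaker than (1.5). We do not know whether (1.5) and (5.4) can hold together for every $A$ with a bounded number of matrix-vector products per iteration.

## 7 A Lower Bound for the Original Correction Directions

We now show that (2.3) cannot be replaced by a better choice of step sizes. Let $r=s=1$, keep the predictor (2.1), and consider

$$u^{k+1}=u^k-\sum_{j=0}^k\alpha_{kj}M(u^j-\tilde u^j).\tag{7.1}$$

The real numbers $\alpha_{kj}$ may be arbitrary deterministic functions of $A,b,\mathcal X$ and of $u^i,\tilde u^i,\theta(\tilde x^i)$ for $i\le k$. This includes the step size of [19] and any optimization over stored directions. The lower bounds in [5, 6, 7] concern prescribed coefficients and do not cover this class.

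The main step is a lemma on rotations. Its idea is that $w^k$ behaves like a travelling wave, and that nonnegative combinations of earlier directions cannot disperse the wave without increasing its norm.

**Lemma 7.1.** *There is an absolute constant $c>0$ with the following property. For each $t\ge1$, there are a block diagonal matrix $U$ of plane rotations and a unit vector $w^0$ such that any vectors $w^1,\dots,w^t$ with*

$$w^{k+1}=w^k+\sum_{j\le k}\beta_{kj}(U-I)w^j,\qquad\beta_{kj}\ge0,\qquad\|w^{k+1}\|\le1\qquad(0\le k<t)$$

*satisfy $\|(U-I)w^k\|\ge c/\sqrt t$ for $0\le k\le t$.*

*Proof.* Let $\epsilon>0$ be a sufficiently small absolute constant and put $\sigma=\epsilon/\sqrt t$. Below, $c$ and $C$ are positive absolute constants, independent of $\epsilon$, whose values may change.

*Step 1: construction.* Let $W(z)=c_0e^{z^2}/(1-z^2)$, with $c_0$ chosen so that $W(\mathrm i\omega)$ is a probability density on $\Re$. Define

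$$\langle f,g\rangle=\int_\Re f(\mathrm i\omega)\overline{g(\mathrm i\omega)}\,W(\mathrm i\omega)\,d\omega,\qquad\rho(y)=\langle1,e^{yz}\rangle,\qquad m_2=-\rho''(0)>0.$$

Then $\rho(y)\ge1-\frac12m_2y^2$. Also, $\rho$ is a positive multiple of the convolution of $e^{-|y|}$ and $e^{-y^2/4}$. Thus, for $y\ge0$,

$$-\rho'(y)=c_1\int_0^\infty e^{-v-(y-v)^2/4}(1-e^{-yv})\,dv\ge c\,e^{-y}\min\{1,y\},\tag{7.2}$$

where $c_1>0$ and the inequality follows by restricting to $v\in[y+1,y+2]$. Consequently, for all small $\tau\ge0$ and all $\ell\ge0$,

$$-e^\ell\rho'(\tau+\ell)\ge\tfrac34m_2\tau+c\min\{1,\ell\}.\tag{7.3}$$

Indeed, fix $y_0\in(0,1)$ such that $-\rho'(y)\ge\frac34m_2y$ on $[0,y_0]$. This settles the case $\tau+\ell\le y_0$. Otherwise the left side of (7.3) exceeds a positive constant, by (7.2).

The vector $(\rho(j\sigma))_{j=1}^{t+1}$ is an average of points on the compact curve $\vartheta\mapsto(\cos j\vartheta)_{j=1}^{t+1}$. By Carathéodory's theorem it is a finite convex combination of such points, with weights $\pi_l$ and angles $\vartheta_l$. Let the blocks of $U$ be the rotations by $\vartheta_l$, and let the blocks of $w^0$ be $(\sqrt{\pi_l},0)$. Then

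$$\|P(U)w^0\|=\|P(e^{\sigma z})\|$$

for every real polynomial $P$ of degree at most $t+1$. We may therefore identify $w^k$ with the function $\Phi_k(z)$ defined by

$$\Phi_0=1,\qquad\Phi_{k+1}=\Phi_k+\psi\sum_{j\le k}\beta'_{kj}\Phi_j,\qquad\psi(z)=\frac{e^{\sigma z}-1}{e^\sigma-1},\qquad\beta'_{kj}=(e^\sigma-1)\beta_{kj}.$$

*Step 2: a moving frame.* Since $\psi(1)=1$, the numbers $a_k=\ln\Phi_k(1)$ are nondecreasing. Put

$$\phi_k=e^{-a_kz}\Phi_k,\quad\tau_k=a_{k+1}-a_k,\quad\ell_{kj}=a_k-a_j,\quad\gamma_{kj}=\beta'_{kj}e^{-\ell_{kj}},\quad\gamma_k=\sum_{j\le k}\gamma_{kj}.$$

Then $\phi_k(1)=1$, $\|\phi_k\|\le1$, $e^{\tau_k}=1+\gamma_k$, and

$$e^{\tau_kz}\phi_{k+1}=\phi_k+\psi\sum_{j\le k}\gamma_{kj}e^{-\ell_{kj}(z-1)}\phi_j.\tag{7.4}$$

Define

$$\nu_k=\sigma^2+\gamma_k^2+\sum_{j\le k}\gamma_{kj}\min\{1,\ell_{kj}\},\qquad V_k=\sum_{i<k}\nu_i.$$

Fix $z$ with $\operatorname{Re}z=2$, and let $B_k=\max_{j\le k}|\phi_j(z)|$. On this line, $|\psi|\le C|z|$ and $|\psi-z|\le C\sigma|z|^2$. Since $\gamma_ke^{-2\tau_k}\le\tau_k$, equation (7.4) gives $|\phi_{k+1}-\phi_k|\le C|z|\tau_kB_k$. It follows that

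$$|e^{-\ell_{kj}(z-1)}\phi_j-\phi_k|\le C|z|\min\{1,\ell_{kj}\}B_k.$$

We also have $|e^{-\tau z}(1+\tau z)-1|\le\frac12\tau^2|z|^2$ for $\tau\ge0$, and $0\le\gamma_k-\tau_k\le\frac12\gamma_k^2$. Hence

$$|e^{-\tau_kz}(1+\gamma_k\psi)-1|\le C|z|^2(\gamma_k^2+\sigma^2).$$

Inserting the last two bounds in (7.4) gives $|\phi_{k+1}-\phi_k|\le C|z|^2\nu_kB_k$. Therefore

$$B_k\le e^{C|z|^2V_k},\qquad|\phi_k-\phi_j|\le C|z|^2(V_k-V_j)\,e^{C|z|^2V_k}\quad(j\le k).\tag{7.5}$$

*Step 3: correlations.* Define the real functions

$$f_k(y)=\langle\phi_k,e^{yz}\rangle\le1,\qquad\tilde f_k(y)=\langle\psi\phi_k,e^{yz}\rangle,\qquad\eta_k=f_k-\rho.$$

Note that $\eta_0=0$ and $\langle z\phi_k,e^{yz}\rangle=-f_k'(y)$.

The functions $\phi_k-\phi_j$ and $(\psi-z)\phi_k$ are entire, grow at most linearly in the strip $0\le\operatorname{Re}z\le2$, and vanish at $z=1$. This is the only pole of $W$ in the strip. So the integrals of these functions against $e^{-yz}W(z)$ can be moved to the line $\operatorname{Re}z=2$, where $|W(2+\mathrm i\omega)|\le Ce^{-\omega^2}$. If $V_k\le\epsilon$, then (7.5) yields

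$$|(\eta_k-\eta_j)^{(i)}(y)|\le C(V_k-V_j)e^{-2y},\qquad|\tilde f_k(y)+f_k'(y)|\le C\sigma e^{-2y}\tag{7.6}$$

for $y\ge0$, $j\le k$ and $i=0,1,2$. Moreover, (7.4) gives

$$f_{k+1}(y-\tau_k)=f_k(y)+\sum_{j\le k}\gamma_{kj}e^{\ell_{kj}}\tilde f_j(y+\ell_{kj}).\tag{7.7}$$

*Step 4: $V_t\le\epsilon$.* We have $V_0=0$. Suppose that $K<t$ and $V_K\le\epsilon$, and let $k\le K$. Taking $y=\sqrt\epsilon$ in (7.7) and using (7.2) and (7.6), we obtain

$$1\ge1-C\epsilon+\gamma_k(c\sqrt\epsilon-C\epsilon).$$

Thus $\gamma_k\le C\sqrt\epsilon$. In particular, $\tau_k\le\gamma_k\le2\tau_k$ and $V_{K+1}\le C\sqrt\epsilon$.

Now take $y=\tau_k$ in (7.7). By Taylor's formula and (7.6),

$$f_k(\tau_k)-f_k(0)\ge-\tfrac12m_2\tau_k\gamma_k+\gamma_k\eta_k'(0)-C\epsilon\gamma_k^2.$$

Writing $\ell=\ell_{kj}$, we also get from (7.6) that

$$|e^\ell\eta_j'(\tau_k+\ell)-\eta_k'(0)|\le C\epsilon(\tau_k+\min\{1,\ell\})+C(V_k-V_j).$$

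Here we compare with $\eta_j'(0)$, using the mean value theorem for $\ell\le1$ and bounding each term separately for $\ell>1$. Together with (7.3) and (7.6), this gives

$$e^\ell\tilde f_j(\tau_k+\ell)\ge\big(\tfrac34m_2-C\epsilon\big)\tau_k+(c-C\epsilon)\min\{1,\ell\}-\eta_k'(0)-C\sigma-C(V_k-V_j).$$

The terms containing $\eta_k'(0)$ cancel in (7.7). Absorbing $C\sigma\gamma_k$ by Young's inequality, we arrive at

$$f_{k+1}(0)-f_k(0)\ge c\nu_k-C\sigma^2-C\sum_{j\le k}\gamma_{kj}(V_k-V_j).\tag{7.8}$$

To sum the last term, write

$$\sum_{k\le K}\sum_{j\le k}\gamma_{kj}(V_k-V_j)=\sum_{i<K}\nu_i\sum_{j\le i<k\le K}\gamma_{kj}.$$

Fix $i$. The indices $k$ with $a_k-a_i\le\epsilon^{1/4}$ contribute at most $2(\epsilon^{1/4}+\max_{k\le K}\tau_k)$ to the inner sum. For the other indices, $\ell_{kj}>\epsilon^{1/4}$, so they contribute at most $\epsilon^{-1/4}V_{K+1}$. The inner sum is thus at most $C\epsilon^{1/4}$.

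Summing (7.8) and using $f_{K+1}(0)\le1=f_0(0)$ gives

$$0\ge(c-C\epsilon^{1/4})V_{K+1}-Ct\sigma^2.$$

Hence $V_{K+1}\le C\epsilon^2\le\epsilon$, which completes the induction.

Finally, for $k\le t$, relation (7.6) gives

$$\|(U-I)w^k\|=(e^\sigma-1)\|\psi\phi_k\|\ge\sigma\tilde f_k(1)\ge\sigma\big(-\rho'(1)-C\epsilon\big)\ge c\sigma.$$

Since $\sigma=\epsilon/\sqrt t$, the lemma is proved. □

**Theorem 7.2.** *There is an absolute constant $c>0$ with the following property. For every $t\ge1$, there are a matrix $A$ with $AA^T=I$, a subspace $\mathcal X$ and a starting point $u^0$ such that the following holds. Suppose that a method of the form (7.1), started at $u^0$, satisfies (1.5) on $\min\{\theta(x)\mid Ax=0,\ x\in\mathcal X\}$ for every convex $\theta$ admitting a saddle point. Then, for $\theta=0$,*

$$\|A\tilde x^k\|\ge\frac{c\,\operatorname{dist}(u^0,\Omega^*)}{\sqrt t}>0,\qquad k=0,\dots,t.$$

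*Proof.* Take $U\in\Re^{m\times m}$ and $w^0$ from Lemma 7.1. Let $U_1$ consist of the rotations by half the angles of $U$, and put $U_\pm=\frac12(U_1\pm U_1^T)$. Define

$$A=(0\ \ I_m),\qquad\mathcal X=\{(U_+y,-U_-y)\mid y\in\Re^m\},\qquad u^0=((w^0,0),w^0).$$

The parametrization of $\mathcal X$ is an isometry.

Let $\theta=0$ and $u=((w,0),w)$, and put $z=\frac12(I-U)w$. The projection of $x+A^T\lambda=(w,w)$ onto $\mathcal X$ corresponds to $y=U_1w$. Hence

$$\tilde x=(w-z,z),\qquad\tilde\lambda=w-z,\qquad M(u-\tilde u)=((z,0),z).$$

By induction, $u^k=((w^k,0),w^k)$ and $A\tilde x^k=z^k:=\frac12(I-U)w^k$. Since $0\in\Omega^*$, property (1.5) gives $\|w^k\|\le1$.

We claim that $w^k-w^{k+1}$ lies in the convex cone generated by $z^0,\dots,z^k$. We argue by modifying the problem without changing the history; a device of this kind is used for another purpose in [11]. If the claim fails, Farkas' lemma gives a vector $v$ with

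$$v^Tz^j\le0\quad(j\le k),\qquad v^T(w^k-w^{k+1})>0.$$

The function $\theta_v(x)=\max\{0,v^TAx\}$ is nonnegative and vanishes at $\tilde x^0,\dots,\tilde x^k$. So the method produces the same $u^0,\dots,u^{k+1}$ for $\theta_v$ as for $\theta=0$. But $u_v=(0,v)$ is a saddle point for $\theta_v$, and

$$\|u^{k+1}-u_v\|^2-\|u^k-u_v\|^2=\|u^{k+1}\|^2-\|u^k\|^2+2v^T(w^k-w^{k+1}).$$

This is positive once $v$ is multiplied by a large positive number, contradicting (1.5). The claim follows.

Lemma 7.1 now gives $\|A\tilde x^k\|\ge c/\sqrt t$. In particular $u^0\notin\Omega^*$, and $\operatorname{dist}(u^0,\Omega^*)\le\sqrt2$ completes the proof. □

For equality constraints, $\|A\tilde x^k-b\|\le\operatorname{Res}(\tilde x^k,\lambda)$ for every $\lambda$. Thus the best-iterate order $t^{-1/2}$ of [19] is optimal among contraction methods of the form (7.1). On the same problems, and with the same subproblem (2.1a), the correction (2.3) attains the order $t^{-1}$.

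## 8 Applications

Both test problems of [19] have saddle points and satisfy $AA^T=I$. Theorems 4.2 and 5.3 therefore apply for any $r>0$ and $s=1/r$. We give the resulting iterations and make no claim about numerical performance.

### 8.1 Nearest Correlation Matrix Problem

For $\min\{\frac12\|X-C\|_F^2\mid\operatorname{diag}(X)=\mathbf 1,\ X\in S^n_+\}$ with $C$ symmetric, compute

$$\tilde X^k=P_{S^n_+}\Big[\tfrac1{1+r}\big(rX^k+\operatorname{Diag}(\lambda^k)+C\big)\Big],\qquad\lambda^{k+1}=\lambda^k-r\big(\operatorname{diag}(\tilde X^k)-\mathbf 1\big).$$

The new iterate agrees with $\tilde X^k$ off the diagonal, and

$$\operatorname{diag}(X^{k+1})=\mathbf 1+(1-2\delta_k)\operatorname{diag}(X^k-\tilde X^k).$$

### 8.2 Matrix Completion Problem

For $\min\{\|X\|_*\mid X_\Pi=Y_\Pi\}$, where $\Pi$ is the set of observed entries, obtain $\tilde X^k$ by soft-thresholding the singular values of $X^k+\frac1r\lambda^k_\Pi$ at level $\frac1r$. The new iterate agrees with $\tilde X^k$ outside $\Pi$, and

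$$X^{k+1}_\Pi=Y_\Pi+(1-2\delta_k)(X^k-\tilde X^k)_\Pi,\qquad\lambda^{k+1}_\Pi=\lambda^k_\Pi-r(\tilde X^k-Y)_\Pi.$$

In both problems, an iteration uses one spectral decomposition, as in [19]. The only change from (2.2) with $\alpha_k=1$ is the term with the factor $1-2\delta_k$.
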